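# An Exact Equation for the Error in MBAR and a Short Proof of Its Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy calculations often pool correlated samples from several thermodynamic states using the Multistate Bennett Acceptance Ratio (MBAR). Li, Van Koten, Dinner, and Thiede proved a joint central limit theorem for the resulting free energies and averages. Their proof imports theorems on existence, uniqueness, and consistency, and then controls a Taylor expansion of the estimating equations. Here we give a shorter proof that needs none of these ingredients. In terms of relative errors, the MBAR equations take the exact form $\bar H(z)z=r$, where $r$ is an ordinary Monte Carlo error and $\bar H(z)$ is a graph Laplacian. A single lower bound on this Laplacian yields existence, uniqueness, and consistency, and Slutsky's theorem then yields asymptotic normality.

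## I. Introduction

Umbrella sampling, parallel tempering, and alchemical simulations all produce trajectories from several related distributions. MBAR [1,2] turns these trajectories into estimates of free energies and ensemble averages. Because the trajectories are correlated in time, error bars for the estimates should rest on a central limit theorem (CLT) for dependent data. Such theorems are readily available for averages of a fixed function. MBAR, however, averages functions that depend on the data through a nonlinear system of equations.

The usual way around this difficulty is to view MBAR as the maximizer of a pseudolikelihood. Gill, Vardi, and Wellner [3] developed the theory for independent samples, and Geyer [4] treated Markov chains. Doss and Tan [5] and Roy, Tan, and Flegal [6] studied a weighted pseudolikelihood and constructed standard errors. Li, Van Koten, Dinner, and Thiede [7] completed and corrected Geyer's argument, obtaining a joint CLT for free energies and averages computed from the same data. They take existence, uniqueness, and consistency from Refs. [3,4]. They then bound third derivatives of the pseudolikelihood and second derivatives of the averages, integrate the Jacobian along a segment, and invert it using the theory of Markov generators.

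Two other routes are available. The convexity lemma of Hjort and Pollard [8] can replace the separate proof of consistency. One must still expand the pseudolikelihood to second order, transfer that expansion to the maximizer, and expand the averages. More recently, Micaletto [9] obtained finite-sample bounds for the free energies. For two states, that work avoids linearization by using the monotonicity of a scalar equation. For more states, it assumes independent samples and combines a segment-averaged Hessian with a localization argument.

In this paper, we prove the main theorem of Ref. [7] without introducing a likelihood or differentiating the estimating equations. The MBAR weights are ratios of linear functions of the relative errors, so the change in a weight can be computed exactly by subtracting two fractions. The proof consists of this identity, one inequality, and a passage to the limit.

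The device of keeping the denominator in an exact identity and bounding it from above is Owen's, who used it to control the Lagrange multiplier in empirical likelihood [10]. Thiede *et al.* [11] previously wrote MBAR as a linear problem whose matrix depends on the solution, and the Laplacian structure of the limiting matrix is also known [7,9]. What we add is a form of the MBAR equations to which Owen's device applies, and from which the whole theorem can be read off.

## II. Background on the MBAR Equations

Consider $L\ge2$ states with unnormalized densities $q_i\ge0$ on $\mathbb R^n$. Write
$$
c_i=\int q_i\,dx\in(0,\infty),\qquad \langle g\rangle_i=\frac1{c_i}\int g\,q_i\,dx .
$$
We restrict all functions and samples to the set $\mathcal X$ on which some $q_i$ is positive. The relative free energies are
$$
f_i=-\log c_i+\frac1L\sum_{k=1}^L\log c_k ,
$$
so $f$ lies in the subspace $V=\{y\in\mathbb R^L:\sum_i y_i=0\}$. We write $\mathbf 1$ for the vector of ones and $|\cdot|$ for the Euclidean norm.

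State $j$ supplies samples $X^j_1,\dots,X^j_{N_j}$. As in Ref. [7], the fractions $\kappa_j=N_j/N>0$ stay fixed as the total sample size $N$ grows. The pooled sample average and its population counterpart are
$$
\bar{\mathbf E}[g]=\frac1N\sum_{j=1}^L\sum_{t=1}^{N_j}g(X^j_t),\qquad
\mathbf E[g]=\sum_{j=1}^L\kappa_j\langle g\rangle_j .
$$

Given measurable functions $w_1,\dots,w_M$ and a vector $y\in\mathbb R^L$, set
$$
p_i(x,y)=\frac{\kappa_iq_i(x)e^{y_i}}{\sum_k\kappa_kq_k(x)e^{y_k}},\qquad
h_m(x,y)=\frac{w_m(x)}{\sum_k\kappa_kq_k(x)e^{y_k}} . \tag{1}
$$
Note that $p(x,y)$ is a probability vector. The MBAR estimates $\bar f\in V$ and $\bar\omega\in\mathbb R^M$ are defined by
$$
\bar{\mathbf E}[p(\cdot,\bar f)]=\kappa \tag{2}
$$
and
$$
\bar\omega=\bar{\mathbf E}[h(\cdot,\bar f)] . \tag{3}
$$

When the second argument of $p$ or $h$ is omitted, it equals $f$. Since $e^{f_i}$ is proportional to $1/c_i$, multiplying $p_i$ by the mixture density $\sum_k\kappa_kq_k/c_k$ gives $\kappa_iq_i/c_i$. Therefore
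$$
\mathbf E[g\,p_i]=\kappa_i\langle g\rangle_i , \tag{4}
$$
and in particular $\mathbf E[p]=\kappa$. We put $\omega=\mathbf E[h]$ and form the column vectors
$$
v=(f,\omega),\qquad \bar v=(\bar f,\bar\omega),\qquad \xi=(p,h).
$$

## III. Asymptotic Normality of MBAR Estimates

### A. A CLT for the free energies and averages

We use the four assumptions in the supplement of Ref. [7]. The second and fourth are imposed there at every $y$, but we need them only at $y=f$.

**Assumption III.1.** The matrix with entries $\langle q_i\rangle_j$ is irreducible.

**Assumption III.2.** The function $h$ is bounded.

**Assumption III.3.** For each bounded measurable $g$, we have $\bar{\mathbf E}[g]\to\mathbf E[g]$ almost surely.

**Assumption III.4.** For some covariance matrix $A$,
$$
\sqrt N\left(\bar{\mathbf E}[\xi]-\mathbf E[\xi]\right)\xrightarrow{d}\mathbf N(0,A). \tag{5}
$$

The main text of Ref. [7] assumes instead that the $L$ vectors $\sqrt N\big(N_j^{-1}\sum_t\xi(X^j_t)-\langle\xi\rangle_j\big)$ converge jointly to a centered normal vector with covariance blocks $\Xi^{jk}$. Summing them with weights $\kappa_j$ gives (5) with
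$$
A=\sum_{j,k=1}^L\kappa_j\kappa_k\,\Xi^{jk}. \tag{6}
$$
No independence is assumed within or between states, and $A$ may be singular.

The asymptotic covariance involves matrices $H\in\mathbb R^{L\times L}$ and $\beta\in\mathbb R^{M\times L}$ with entries
$$
H_{ij}=\kappa_i\left(\delta_{ij}-\langle p_j\rangle_i\right),\qquad
\beta_{mj}=\kappa_j\langle h_m\rangle_j . \tag{7}
$$
Every matrix $K$ that we invert, including $H$, will be symmetric, satisfy $K\mathbf 1=0$, and be positive definite on $V$. The group inverse $K^\#$ of such a matrix is its ordinary inverse on $V$, extended by $K^\#\mathbf 1=0$. In particular, $K^\#$ depends continuously on $K$ within this class.

**Theorem III.5** (cf. Theorem IV.1 of Ref. [7]). *Under Assumptions III.1–III.3, almost surely equation (2) has exactly one solution in $V$ for all large $N$, and $\bar v\to v$. If Assumption III.4 also holds, then*
$$
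\sqrt N(\bar v-v)\xrightarrow{d}\mathbf N\left(0,\Gamma A\Gamma^T\right),\qquad
\Gamma=\begin{pmatrix}-H^\#&0\\ \beta H^\#&I\end{pmatrix}, \tag{8}
$$
*where $I$ is the $M\times M$ identity matrix.*

The complete proof is in Section S1 of the supplement below. The value assigned to $\bar v$ when (2) lacks a unique solution does not affect the theorem.

The matrix in (8) is the one derived in the supplement of Ref. [7], where $H(f)$ denotes the negative of our $H$. The main text of the March 2022 version prints $+H^\#$ in the upper left block, which reverses the sign of the covariance between $\bar f$ and $\bar\omega$. To see that this is a misprint, take $w_1=q_1$. Then (2) gives $\bar\omega_1=e^{-\bar f_1}$, so the asymptotic covariance of $\bar\omega_1$ and $\bar f_1$ cannot be positive. The misprint has no effect on functions of $\bar f$ alone or of $\bar\omega$ alone.

### B. CLTs for derived quantities

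Quantities such as a free energy difference $f_L-f_1$ or an umbrella sampling average $\omega_1/\omega_2$ have the form $\Phi(v)$. If $\Phi:\mathbb R^{L+M}\to\mathbb R$ is differentiable at $v$, the delta method [12, Theorem 3.1] turns (8) into
$$
\sqrt N\left(\Phi(\bar v)-\Phi(v)\right)\xrightarrow{d}\mathbf N(0,b^TAb),\qquad b=\Gamma^T\nabla\Phi(v).
$$
This is Theorem IV.3 of Ref. [7]. When the states are sampled independently, the terms of (6) with $j\ne k$ vanish. The variance is then $\sum_j\kappa_j^2\,b^T\Xi^{jj}b$, which recovers the decomposition of the error into contributions from individual states.

## IV. Conclusions

The error in MBAR satisfies an exact equation whose matrix is a reweighted Laplacian of the overlaps between states. The reweighting is explicit, so the matrix can be bounded below before anything is known about the location of the solution. This bound replaces the consistency theory used in the earlier proof, and the exact equation replaces its derivative estimates. Apart from elementary linear algebra and calculus, the argument uses only Brouwer's fixed point theorem, for existence, and Slutsky's theorem.

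---

# Supplement

## S1. Derivation of the Central Limit Theorem

### A. Outline of the proof

We first rewrite the MBAR equations in terms of relative errors. We then solve them for a fixed data set, and finally let $N\to\infty$. Probability enters only in the last step. We use two classical results.

- *Brouwer's theorem* [13, §2]. A continuous map from a closed ball in a finite-dimensional Euclidean space to itself has a fixed point.
- *Slutsky's theorem* [12, Lemma 2.8]. Suppose that $Y_N\xrightarrow{d}Y$, that random matrices $G_N$ converge in probability to a constant matrix $G$, and that $R_N\to0$ in probability. Then $G_NY_N+R_N\xrightarrow{d}GY$.

### B. An exact equation for the error

Parametrize $y\in V$ by the vector $z$ of relative errors in $e^{y}$, normalized to sum to zero:
$$
1+z_i=\frac{L\,e^{y_i-f_i}}{\sum_k e^{y_k-f_k}} .
$$
This is a bijection from $V$ onto $U=\{z\in V:z_i>-1\text{ for all }i\}$, with inverse
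$$
y_i=f_i+\log(1+z_i)-s,\qquad s=\frac1L\sum_{k=1}^L\log(1+z_k). \tag{S1}
$$
Because $p$ is a probability vector, $1+z^Tp>0$ and $|z^Tp|\le|z|$ at every $x$.

Substituting (S1) into (1) gives
$$
p_i(\cdot,y)=\frac{(1+z_i)\,p_i}{1+z^Tp}=p_i+\frac{(Cz)_i}{1+z^Tp},\qquad
e^{-s}h(\cdot,y)=\frac{h}{1+z^Tp}=h-\frac{h\,p^Tz}{1+z^Tp},
$$
where $C=\operatorname{diag}(p)-pp^T$. Now average over the data, and define
$$
\bar H(z)=\bar{\mathbf E}\left[\frac{C}{1+z^Tp}\right],\qquad
\bar\beta(z)=\bar{\mathbf E}\left[\frac{h\,p^T}{1+z^Tp}\right],\qquad
r=\kappa-\bar{\mathbf E}[p]\in V .
$$
We find that $y$ solves (2) if and only if
$$
\bar H(z)\,z=r , \tag{S2}
$$
and in that case (3) reads
$$
e^{-s}\bar\omega=\bar{\mathbf E}[h]-\bar\beta(z)\,z . \tag{S3}
$$

### C. Solving the equation for fixed data

The matrix $C$ is symmetric, satisfies $C\mathbf 1=0$, and has the quadratic form
$$
a^TCa=\sum_{i<j}p_ip_j(a_i-a_j)^2\ge0 . \tag{S4}
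$$
Let $\lambda$ be the smallest eigenvalue of $\bar H(0)$ on $V$. Since $0<1+z^Tp\le1+|z|$,
$$
a^T\bar H(z)\,a\ \ge\ \frac{\lambda\,|a|^2}{1+|z|}\qquad\text{for all }a\in V,\ z\in U. \tag{S5}
$$

**Lemma S1.1.** *If $2|r|<\lambda$, then (S2) has exactly one solution in $U$, and it satisfies $|z|\le2|r|/\lambda$.*

*Proof.* The closed ball $B=\{z\in V:|z|\le2|r|/\lambda\}$ has radius less than one, so it lies in $U$. For $z\in B$, inequality (S5) shows that all eigenvalues of $\bar H(z)$ on $V$ are at least $\lambda/2$. Hence $z\mapsto\bar H(z)^\#r$ is a continuous map from $B$ to itself. By Brouwer's theorem it has a fixed point, which solves (S2).

For uniqueness, let $\bar f$ be the corresponding solution of (2). The derivations of (S2) and (S5) used nothing about $f$ except that $f\in V$, so we may repeat them with $\bar f$ in place of $f$. The new $r$ is zero. The new $\lambda$ is still positive: by (S4), its positivity depends only on which of the numbers $\bar{\mathbf E}[p_ip_j]$ are nonzero, and for every $y$ we have $p_i(x,y)>0$ exactly when $q_i(x)>0$. In the new coordinates, any solution satisfies $\bar H(z)z=0$, so (S5) with $a=z$ forces $z=0$. That solution is therefore $\bar f$. ∎

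Brouwer's theorem is needed only for existence. For any solution, (S2) and (S5) give $\lambda|z|\le(1+|z|)\,|r|$, which implies the stated bound directly.

### D. Passing to the limit

Equations (4) and (7) give $H=\mathbf E[C]$ and $\beta=\mathbf E[hp^T]$. By (4), $\mathbf E[p_ip_j]>0$ exactly when $\langle q_i\rangle_j>0$. Thus (S4) and Assumption III.1 show that $a^THa=0$ only for constant vectors $a$, so $H$ is positive definite on $V$.

*Proof of Theorem III.5.* By Assumptions III.2 and III.3, almost surely
$$
r\to0,\qquad \bar{\mathbf E}[h]\to\omega,\qquad \bar H(0)\to H,\qquad \bar\beta(0)\to\beta. \tag{S6}
$$
In particular, $\lambda$ has a positive limit. Hence, almost surely, Lemma S1.1 applies for all large $N$ and its solution satisfies $z\to0$. Equations (S1) and (S3) then give $\bar v\to v$, which proves the first assertion.

The event $2|r|<\lambda$ has probability tending to one, so we may ignore its complement when taking limits in distribution. On this event, (S2) and (S3) combine to give
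$$
\begin{pmatrix}z\\ e^{-s}\bar\omega-\omega\end{pmatrix}
=\begin{pmatrix}-\bar H(z)^\#&0\\ \bar\beta(z)\bar H(z)^\#&I\end{pmatrix}
\left(\bar{\mathbf E}[\xi]-\mathbf E[\xi]\right). \tag{S7}
$$
Since $z\to0$, the factor $1/(1+z^Tp)$ tends to one uniformly in $x$. As $C$ and $hp^T$ are bounded, (S6) gives $\bar H(z)\to H$ and $\bar\beta(z)\to\beta$. The matrix in (S7) therefore tends to $\Gamma$ almost surely. By Assumption III.4 and Slutsky's theorem, $\sqrt N$ times the left side of (S7) converges in distribution to $\mathbf N(0,\Gamma A\Gamma^T)$. In particular, $\sqrt N|z|^2\to0$ in probability.

It remains to undo the change of variables. We have $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, and $\sum_iz_i=0$. So once $|z|\le1/2$, (S1) gives
$$
|s|\le|z|^2,\qquad |\bar f_i-f_i-z_i|\le2|z|^2,\qquad |\bar\omega-e^{-s}\bar\omega|\le2|z|^2|\bar\omega| .
$$
Since $\bar\omega\to\omega$, the difference between $\bar v-v$ and the left side of (S7), multiplied by $\sqrt N$, tends to zero in probability. Slutsky's theorem now gives (8). ∎

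## S2. Relaxing the Assumptions

### A. Unbounded observables

The proof used Assumption III.2 only to obtain the two limits in (S6) that involve $h$, and to keep $\bar{\mathbf E}[|h|]$ bounded when comparing $\bar\beta(z)$ with $\bar\beta(0)$. Suppose that Assumption III.3 holds for every $g$ with $\mathbf E[|g|]<\infty$, as it does for positive Harris recurrent chains. Then Assumption III.2 can be replaced by $\mathbf E[|h|]<\infty$.

### B. Varying sample fractions

Suppose that the deterministic fractions $\kappa_j=N_j/N$ vary with $N$ and converge to positive limits. The target $v$ does not vary, because $\omega=(c_1\cdots c_L)^{-1/L}\int_{\mathcal X}w\,dx$. Use the limiting fractions in Assumptions III.2 and III.3 and in (7), and use the current fractions in (5). The functions $p$ and $h$ converge uniformly to their limits, so (S6) still holds. Sections S1 B and S1 C concern a single value of $N$, and the rest of the proof applies unchanged.
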